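# The limits of bias attenuation by a differentially mismeasured monotone confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lee (2024) showed that adjusting for a noisy proxy of a confounder reduces bias if the confounder acts monotonically, the proxy has a monotone likelihood ratio, and the error is nondifferential. They left differential error open. For a binary treatment and outcome, we determine exactly how far nondifferentiality can be relaxed, keeping the other conditions and assuming overlap. Attenuation holds in all monotone models if and only if the error does not depend on the outcome and the posterior distribution of the confounder, computed with either arm's error distribution, is calibrated in the other arm. Otherwise, no multiple of the unadjusted bias bounds the adjusted bias. For a proxy with finitely many values the condition forces proportional likelihoods, and for a complete proxy it forces nondifferential error. Yet we construct an integer-valued proxy that always attenuates although the arms' likelihood ratios differ at every value. For treatment-dependent error with a positive density, we also give a necessary condition at each fixed propensity score, which is sufficient for binary proxies and for additive Gaussian noise.

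## 1 Introduction

Treated and control subjects are often measured differently. They may come from different databases, be examined with different care, or be released under different privacy budgets. A confounder recorded in this way is differentially mismeasured, and the analyst must decide whether to adjust for it.

For nondifferential error, the advice to adjust goes back to Greenland (1980). It has been justified under further conditions for binary confounders (Ogburn and VanderWeele, 2012), discrete confounders (Peña et al., 2021) and dichotomized confounders (Gabriel et al., 2022). Zhang and Lee (2024) treat a scalar confounder with arbitrary support. They assume a monotone propensity score and monotone outcome regressions, and show that a monotone likelihood ratio places the adjusted effect between the unadjusted and true effects. They propose finding equally general results for differential error.

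It is well known that adjusting for a variable affected by treatment can create bias (Rosenbaum, 1984). For a binary confounder and proxy in a linear regression, Hu and Shum (2026) give a sufficient condition for adjustment to be safe and show that it can be harmful otherwise. To our knowledge, the differential error mechanisms that preserve the guarantee have not been characterized.

In this paper we characterize them, assuming monotonicity, a monotone likelihood ratio within groups, and overlap (Theorem 1). The class is strictly larger than the nondifferential one, and it is even larger than the class with proportional likelihoods (Example 2). For the standard measurement models, however, it contains nothing new (Proposition 2), so there the nondifferentiality assumption of Zhang and Lee cannot be weakened at all.

The necessity in Theorem 1 comes from models with no selection into treatment. We therefore also fix the propensity score and ask what strong selection can tolerate, for treatment-dependent error with a positive density (Theorem 2). We obtain the exact answer for binary proxies and for Gaussian noise. We also show that no strength of selection makes two different positive, symmetric additive noise densities safe.

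## 2 Background and Notation

Let $A$ be a binary treatment, $Y$ a binary outcome with potential outcomes $Y(0),Y(1)$, and $U$ an unmeasured confounder with law $F$ on $\mathcal U\subseteq\mathbb R$. Write
$$e(u)=P(A=1\mid U=u),\qquad m_a(u)=E(Y\mid A=a,U=u).$$
We observe a real-valued proxy $C$. Its *mechanism* is its jointly measurable conditional density $k(c\mid u,a,y)$ given $(U,A,Y)$, with respect to a $\sigma$-finite measure $\nu$. If the mechanism does not depend on $y$, we write $k_a(c\mid u)$. It is nondifferential if also $k_0=k_1$. We abbreviate $\int f\,dQ$ to $Qf$.

Let $r_a(c)=E(Y\mid A=a,C=c)$ and
$$\mu_a=E\{Y(a)\},\qquad \mu_a^{\rm unadj}=E(Y\mid A=a),\qquad \mu_a^{\rm adj}=E\{r_a(C)\}.$$
Put $\tau=\mu_1-\mu_0$, and define $\tau^{\rm unadj}$ and $\tau^{\rm adj}$ likewise. We say that *attenuation holds* if the adjusted means are well defined and
$$\mu_1^{\rm unadj}\ge\mu_1^{\rm adj}\ge\mu_1,\qquad \mu_0^{\rm unadj}\le\mu_0^{\rm adj}\le\mu_0. \tag{1}$$
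This orders the three effects on the difference, ratio and odds ratio scales.

## 3 Agreement between the arms

### 3.1 Assumptions on the model

**Assumption 1** (Causal assumptions). $Y=Y(A)$, $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid U$, and $0<e(u)<1$ for all $u$.

**Assumption 2** (Monotonicity). The functions $e$, $m_0$ and $m_1$ are non-decreasing.

A *monotone model* is a choice of $(F,e,m_0,m_1)$ under these two assumptions.

### 3.2 Assumptions on the mechanism

The next assumption is the likelihood ratio condition of Zhang and Lee, imposed within each group.

**Assumption 3** (Monotone likelihood ratio). For all $a,y$ and all $c<c'$, $u<u'$,
$$k(c'\mid u',a,y)\,k(c\mid u,a,y)\ge k(c\mid u',a,y)\,k(c'\mid u,a,y).$$

Fix any reference law $\pi$ on $\mathcal U$, discrete or not. The *null model* has $F=\pi$ and $e=m_0=m_1=1/2$. Equalities between mechanisms are understood $\pi\otimes\nu$-almost everywhere.

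**Assumption 4** (Overlap). In the null model, the laws of $C$ in the two arms are mutually absolutely continuous.

When the mechanism does not depend on $y$, let $E_a$ denote expectation under $U\sim\pi$ and $C\sim k_a(\cdot\mid U)$. An analyst using the error distribution of arm $a$ computes the posterior means
$$T_af(c)=\frac{\int f(u)k_a(c\mid u)\,d\pi(u)}{\int k_a(c\mid u)\,d\pi(u)}.$$
Let $\mathcal G_a$ be the $\sigma$-field generated by the variables $T_af(C)$ with $f$ bounded. It contains the information in this posterior distribution. Our key condition says that the posterior remains calibrated when it is applied to the wrong arm.

**Assumption 5** (Cross-calibration). (i) The mechanism does not depend on $y$. (ii) For $a=0,1$ and every bounded $f$,
$$E_{1-a}\{f(U)\mid\mathcal G_a\}=T_af(C)\quad\text{almost surely}.$$

The last condition relates the mechanism to a given propensity score. For strictly positive $k_0,k_1$, define
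$$w_a(u)=\frac{P(A=1-a\mid U=u)}{P(A=a\mid U=u)},\qquad 
\phi_a(u,v)=\int k_{1-a}(c\mid u)\frac{k_a(c\mid v)}{k_a(c\mid u)}\,d\nu(c).$$

**Assumption 6** (Two-level bound). For $a=0,1$ and all $u,v\in\mathcal U$, $\phi_a(u,v)$ lies in the closed interval with endpoints $1$ and $w_a(v)/w_a(u)$.

Nondifferential error gives $\phi_a\equiv1$. Assumption 6 permits a departure in one direction only, of a size limited by the treatment odds ratio.

## 4 Main Results

We use two classical facts.

**Lemma 1** (Esary et al., 1967; Lehmann, 1966).

(i) If $X$ is real-valued, $f$ is bounded and non-decreasing, and $g$ is non-increasing with $g(X)$ integrable, then $\operatorname{cov}\{f(X),g(X)\}\le0$.

(ii) If $C\mid U$ has a monotone likelihood ratio, then $C$ is stochastically non-decreasing in $U$. Under any prior, $U$ is also stochastically non-decreasing in $C$.

The next two lemmas give the two directions of the characterization. Their proofs, and the others omitted below, are in the appendices.

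**Lemma 2.** Under Assumptions 3–5, attenuation holds in every monotone model with $F$ equivalent to $\pi$.

For $0<\eta<1$, call a model *$\eta$-close to the null* if $dF/d\pi$, $2e$, $2m_0$ and $2m_1$ all take values in $[1-\eta,1+\eta]$.

**Lemma 3.** Suppose Assumption 4 holds. If, for some $\eta$, we have $\tau^{\rm adj}=\tau$ in every monotone model that is $\eta$-close to the null and has constant $e$, then Assumption 5 holds.

**Theorem 1.** For a mechanism satisfying Assumptions 3 and 4, the following are equivalent.

(a) Attenuation holds in every monotone model with $F$ equivalent to $\pi$.

(b) There are $M<\infty$ and $\eta\in(0,1)$ such that $|\tau^{\rm adj}-\tau|\le M|\tau^{\rm unadj}-\tau|$ in every monotone model that is $\eta$-close to the null.

(c) Assumption 5 holds.

*Proof.* Statement (a) gives (b) with $M=1$. If $e$ is constant, then $\tau^{\rm unadj}=\tau$, so (b) implies (c) by Lemma 3. Lemma 2 shows that (c) implies (a). ∎

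*Remark.* The worst-case ratio of adjusted to unadjusted bias is thus either at most one or infinite. Knowing the law of $U$ to any positive tolerance does not enlarge the class of safe mechanisms. The necessity of Assumption 5 does not use Assumption 3, so it applies to unordered and vector-valued proxies too. Our sufficiency proofs use $Y$ only through $m_a$, so they apply to any bounded outcome.

We now fix the propensity score. The quantity $\phi_a$ appears when one level of the confounder is rare.

**Lemma 4.** Let $k_0,k_1>0$, and let $U$ take two values $u\ne v$, with $P(U=v\mid A=a)=q$. Put
$$q'=P(U=v\mid A=1-a),\qquad J_q=\int P(U=v\mid A=a,C=c)\,dP(c\mid A=1-a).$$
As $q\downarrow0$ with $e$ fixed, $q'/q\to w_a(v)/w_a(u)$ and $J_q/q\to\phi_a(u,v)$.

**Lemma 5.** Let $k_0,k_1>0$ satisfy Assumptions 3 and 6. Suppose that $C$ is binary, or that $k_1(c\mid u)/k_0(c\mid u)=\gamma(c)/Z(u)$ for some positive functions $\gamma$ and $Z$. Then attenuation holds in every monotone model with propensity score $e$.

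**Theorem 2.** Fix a non-decreasing $e:\mathcal U\to(0,1)$ and a strictly positive mechanism that does not depend on $y$. Assumption 6 is necessary for attenuation to hold in every monotone model with this propensity score, with $F$ unrestricted. Under Assumption 3 it is also sufficient if $C$ is binary or $k_1/k_0$ factorizes as in Lemma 5.

*Proof.* In the setting of Lemma 4, take $m_a(U)=1\{U\ge\max(u,v)\}$. This is either $1\{U=v\}$ or its complement, so (1) places $J_q$ between $q$ and $q'$. Divide by $q$ and let $q\downarrow0$ to obtain Assumption 6. Sufficiency is Lemma 5. ∎

## 5 Examining Assumptions 5 and 6

Say that the arms have *proportional likelihoods* if $k_1(c\mid u)=\rho(c)k_0(c\mid u)$ for some positive $\rho$. Then $T_0=T_1$, so Assumption 5 holds. For finite proxies there is no other possibility.

**Proposition 1** (Finite proxies). Suppose Assumptions 4 and 5(i) hold and $C$ takes finitely many values. Then Assumption 5(ii) holds if and only if the arms have proportional likelihoods.

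The next result identifies the error distributions for which nondifferentiality cannot be relaxed.

**Proposition 2** (Complete proxies). Suppose Assumptions 4 and 5(i) hold. Suppose also that, for at least one arm $a$, the only positive solution of
$$E_a\{\rho(C)\mid U\}=1\quad\text{almost surely} \tag{2}$$
is $\rho=1$, up to null sets. Then Assumption 5(ii) holds if and only if $k_0=k_1$. Conversely, if $k_a$ has a monotone likelihood ratio and (2) has another positive solution, then $k_{1-a}=\rho k_a$ defines a differential mechanism satisfying Assumptions 3–5.

Uniqueness in (2) holds if $C$ is complete, meaning that no nonzero integrable function of $C$ has conditional mean zero given $U$. Uniqueness holds in particular for:

- binned confounders and informative binary proxies;
- invertible misclassification matrices, when $\pi$ has full support;
- exponential families with a strictly increasing sufficient statistic, including Gaussian noise, when the support of the natural parameter contains an interval;
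- Laplace noise, when $\pi$ has support $\mathbb R$.

Subject to these support conditions, the list covers all five examples of Zhang and Lee.

For symmetric additive noise, neither completeness nor weak selection is needed to rule out differential error.

**Proposition 3** (Symmetric additive noise). Let $\mathcal U=\mathbb R$ and $k_a(c\mid u)=f_a(c-u)$, where $f_0,f_1$ are positive, even densities of different distributions. For every non-decreasing $e:\mathbb R\to(0,1)$, there is a monotone model with propensity score $e$ in which
$$\tau^{\rm adj}>\tau^{\rm unadj}\ge\tau.$$

Thus releasing the two arms with different Laplace or Gaussian noise scales forfeits the guarantee. We next give two examples where it survives in every monotone model, and two where it survives exactly when selection is strong enough.

**Example 1** (Arm-dependent design). Let $U$ be binary, and let $C$ be a test result with the same error rates in both arms. Suppose the result is missing with a probability in $(0,1)$ that depends only on the arm. The likelihoods are proportional, and Assumption 3 holds once the three values are ordered by likelihood ratio.

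For continuous $U$, let $C$ be the left endpoint of the unit interval containing $U$ in a randomly shifted grid. If the shift has positive density $\rho_a$ on $[0,1)$ in arm $a$, then $k_a(c\mid u)=\rho_a(c\bmod1)1\{c\le u<c+1\}$. Assumptions 3–5 again hold.

**Example 2** (Attenuation with likelihoods that never agree). Let $U$ be binary and fix $\theta>1$. Given $U$, let $X_1,X_2,\ldots\in\{-1,1\}$ be independent tests, each equal to $2U-1$ with probability $\theta/(1+\theta)$. Put $S_0=0$ and $S_n=X_1+\cdots+X_n$. The number of tests $N$ is drawn from a distribution that depends only on the arm. Its support is all positive even integers for controls and all positive odd integers for the treated. Record
$$C=\min(S_{N-1},S_N).$$
This mechanism satisfies Assumptions 3–5, so it attenuates in every monotone model. Yet at every integer $c$, the likelihood ratios $k_a(c\mid1)/k_a(c\mid0)$ of the two arms differ by the factor $\theta$, which can be arbitrarily large. Proposition 1 therefore fails for countable proxies, and calibration cannot be replaced by proportionality in Theorem 1.

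**Example 3** (Binary-Binary). Let the sensitivity be $0.9$ in both arms, and let the false positive rate be $0.1$ for controls and $0.2$ for the treated. Then $\phi_1(0,1)=9/16$, $\phi_0(0,1)=17/9$ and $\phi_a(1,0)=1$. By Theorem 2, attenuation holds for every prevalence and all monotone outcome regressions exactly when the odds ratio between $U$ and $A$ is at least $17/9$.

If the two false positive rates are exchanged, no odds ratio of at least one suffices. For instance, take $P(A=1)=1/2$ and $Y(0)=Y(1)=U$, with prevalence $0.05$ in controls and $0.10$ in the treated. Then $\tau=0$, $\tau^{\rm unadj}=0.05$ and $\tau^{\rm adj}\approx0.0685$.

**Example 4** (Gaussian noise). Let $\mathcal U=\mathbb R$ and $C\mid(U=u,A=a)\sim N(u+b_a,\sigma_a^2)$. Attenuation holds in every monotone model with propensity score $e$ if and only if
$$\sigma_0=\sigma_1,\qquad b_1\ge b_0,\qquad \operatorname{logit}e(u)-(b_1-b_0)u/\sigma_0^2\ \text{ is non-decreasing}.$$

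## 6 A closer comparison to previous literature

### 6.1 Nondifferential error

When $k_0=k_1$, Lemma 2 reduces to the likelihood ratio case of Theorem 1 of Zhang and Lee (2024), and its proof adapts their two uses of the covariance inequality. Kartik et al. (2021) prove a closely related inequality for Bayesians who have different priors and observe a common experiment. Zhang and Lee also allow a regression dependence condition on $U\mid C$. It restricts the model and the mechanism jointly, and we do not study it here.

### 6.2 Differential error

Hu and Shum (2026) consider binary $U$ and $C$ and a least squares coefficient. Their sufficient condition is that $\operatorname{cov}(C-U,A)=0$ and the proxy is informative in each arm. It depends on the prevalence of $U$ in each arm and, as they note, generally fails even for nondifferential error. Our conditions concern the standardized effect, allow any scalar confounder, and are necessary. For a binary proxy with positive probabilities that are monotone in $U$, Theorem 2 gives the full set of safe treatment-dependent error rates at each propensity score.

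### 6.3 Ignorability and calibration

Proportional likelihoods are the familiar reason that a coarsening process can be ignored (Heitjan and Rubin, 1991). Calibration is a standard notion in forecasting (Dawid, 1982). In label shift estimation, Garg et al. (2020) show that calibration, together with an identifiability condition, suffices to recover class proportions. Lemma 3 runs in the opposite direction: it deduces calibration from correct posterior averages under all nearby priors.

## 7 Discussion

Under monotonicity, a monotone likelihood ratio and overlap, cross-calibration is exactly the condition under which adjustment keeps its guarantee. It allows some differences in study design between the arms, but for a complete proxy it allows no difference in the error distribution. Known selection into treatment can absorb a limited amount of error in one direction. At a fixed propensity score we have proved sufficiency only for binary proxies and factorized mechanisms, and an exact criterion for other proxies remains open.

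## A Proofs of results from Section 4

The relabelling $(U,C,A,Y)\mapsto(-U,1-C,1-A,1-Y)$ preserves our assumptions and exchanges the two halves of (1). In Lemmas 2 and 5 it therefore suffices to treat $\mu_1$.

Write $m=m_1$, $r=r_1$, $p=P(A=1)$ and $I=E\{r(C)\mid A=0\}$. Let $Q$ be the law of $U$ given $A=1$, and let $w=w_1/Qw_1$. Then $w$ is non-increasing, and $w\,dQ$ is the law of $U$ given $A=0$. We have
$$\mu_1^{\rm unadj}=Qm,\qquad \mu_1^{\rm adj}=pQm+(1-p)I,\qquad \mu_1=pQm+(1-p)Q(wm).$$
The first half of (1) is thus equivalent to
$$Q(wm)\le I\le Qm. \tag{3}$$

### A.1 Proof of Lemma 2

Put $T=T_1$, $\alpha=e\,dF/d\pi$ and $\beta=(1-e)\,dF/d\pi$. The last two functions are positive and integrable. By Assumption 4, $T\alpha$ and $T\beta$ are positive and finite almost surely in both arms, and $r=T(\alpha m)/T\alpha$.

Assumption 5(ii) extends to nonnegative $f$ by monotone convergence. In particular, $E_0Tf=\pi f$. Since $r(C)$ is $\mathcal G_1$-measurable,
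$$(\pi\beta)\,I=E_0\{\beta(U)r(C)\}=E_0(r\,T\beta).$$

For fixed $c$, apply Lemma 1(i) to $m$ and the non-increasing function $\beta/\alpha$, under the law of $U$ given $A=1,C=c$. This gives $r\,T\beta\ge T(\beta m)$. Hence $(\pi\beta)I\ge\pi(\beta m)$, which is the first inequality in (3).

By Lemma 1(ii), $r$ is non-decreasing and $T\beta/T\alpha$ is non-increasing in $c$. Apply Lemma 1(i) under the law of $C$ obtained by weighting $E_0$ by $T\alpha/\pi\alpha$. This gives
$$E_0(r\,T\beta)\le\frac{E_0(T\beta)\,E_0\{T(\alpha m)\}}{\pi\alpha}=(\pi\beta)\,Qm,$$
which is the second inequality. ∎

### A.2 Proof of Lemma 3

All models in this proof are monotone, $\eta$-close to the null, and have $e\equiv p$. Their laws are equivalent to that of the null model, so they inherit overlap. We have
$$\tau^{\rm adj}-\tau=(1-p)D_1-pD_0,\qquad D_a=E\{r_a(C)\mid A=1-a\}-Fm_a.$$
Neither $D_0$ nor $D_1$ depends on $p$. Varying $p$ shows that both vanish.

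*Step 1: the error does not depend on the outcome.* Take $m_0\equiv1/2$ and $m_1\equiv(1+t)/2$. Put
$$x_y(c)=\int k(c\mid u,1,y)\,dF(u),\qquad z=\frac{x_1-x_0}{x_1+x_0}\in[-1,1].$$
Bayes' rule gives $2r_1-1=(t+z)/(1+tz)$, so
$$0=2D_1=(1-t^2)\,E\left\{\frac{z(C)}{1+tz(C)}\,\Big|\,A=0\right\}\qquad(|t|\le\eta).$$
The law of $C$ given $A=0$ does not depend on $t$. Differentiating at $t=0$ gives $E\{z(C)^2\mid A=0\}=0$. By overlap, $x_0=x_1$ $\nu$-almost everywhere.

Apply this to $F=\pi$ and to $dF\propto(1+s1_B)\,d\pi$, for a Borel set $B$ and small $s>0$. It follows that $k(c\mid u,1,1)-k(c\mid u,1,0)$ has $\pi\otimes\nu$-integral zero over every rectangle, and so vanishes almost everywhere. The same argument with $D_0$ handles arm $0$. This proves Assumption 5(i).

*Step 2: perturbing the law of $U$.* Write $T=T_1$ and $g=dF/d\pi$. The equation $D_1=0$ now reads
$$E_0\left\{g(U)\frac{T(gm)}{Tg}\right\}=\pi(gm). \tag{4}$$
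It holds for constant $m$ and for $m(u)=1/2+(\eta/2)1\{u>s\}$, hence for indicators of half-lines. Each side is the integral of $m$ against a finite measure, so (4) holds for all bounded Borel $m$. Both sides are homogeneous of degree one in $g$, so $g$ need not be normalized.

Given bounded $f$ and $\psi$, take $g=1+t\psi$ and $m=f/g$, with $|t|$ small. Then
$$E_0\left[\{1+t\psi(U)\}\frac{Tf}{1+tT\psi}\right]=\pi f.$$
Write $R_f=f(U)-Tf(C)$. The case $t=0$ says that $E_0R_f=0$. Subtracting that case and dividing by $t$ gives
$$E_0\{R_\psi\,Tf/(1+tT\psi)\}=0.$$
All variables are bounded, so we may expand in powers of $t$ to obtain
$$E_0\{R_\psi\,Tf\,(T\psi)^n\}=0\qquad(n\ge0). \tag{5}$$

*Step 3: calibration.* Taking $f=\psi$ in (5) gives $E_0\{R_\psi(T\psi)^{n+1}\}=0$ for every bounded $\psi$. Replace $\psi$ by $\psi+sf$ and extract the coefficient of $s$:
$$E_0\{R_f(T\psi)^{n+1}\}+(n+1)E_0\{R_\psi\,Tf\,(T\psi)^n\}=0.$$
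The second term vanishes by (5). Hence $E_0\{R_f(T\psi)^n\}=0$ for all $n\ge0$ and all bounded $f,\psi$.

Now take $\psi=\sum_js_j\psi_j$ and compare coefficients. This shows that $R_f$ is orthogonal to every polynomial in finitely many variables $T\psi_j$. These polynomials form an algebra of bounded variables that contains the constants and generates $\mathcal G_1$. The functional monotone class theorem gives $E_0(R_f\mid\mathcal G_1)=0$, which is Assumption 5(ii) for $a=1$. The case $a=0$ follows in the same way from $D_0=0$. ∎

### A.3 Proof of Lemma 4

With $\omega=w_a(v)/w_a(u)$, we have $q'=q\omega/(1-q+q\omega)$, so $q'/q\to\omega$. Put $\Lambda(c)=k_a(c\mid v)/k_a(c\mid u)$. Then
$$\frac{J_q}{q}=\frac{1-q'}{1-q}\int\frac{k_{1-a}(c\mid u)\,\Lambda}{1+q\Lambda/(1-q)}\,d\nu+\frac{q'}{q}\int k_{1-a}(c\mid v)\frac{q\Lambda}{1-q+q\Lambda}\,d\nu.$$
As $q\downarrow0$, the first integral increases to $\phi_a(u,v)$, which may be infinite. The second tends to zero by bounded convergence. ∎

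### A.4 Proof of Lemma 5

In this proof, $E$ denotes expectation under $U\sim Q$ and $C\sim k_1(\cdot\mid U)$. Put
$$G=w(U)\,k_0(C\mid U)/k_1(C\mid U).$$
Then $I=E\{G\,r(C)\}$ and $Q(wm)=E\{G\,m(U)\}$, so
$$I-Q(wm)=-E[\operatorname{cov}\{G,m(U)\mid C\}]. \tag{6}$$

*Factorized mechanisms.* Here $\phi_1(u,v)=Z(u)/Z(v)=1/\phi_0(u,v)$. Assumption 6 therefore says that $Z$ is non-decreasing and $\lambda=wZ$ is non-increasing. Since $G=\lambda(U)/\gamma(C)$, Lemma 1(i) shows that (6) is nonnegative.

For any fixed $u_0$ we have $1/Z\le1/Z(u_0)+w/\lambda(u_0)$, so $dQ'\propto dQ/Z$ defines a probability law. The prior $Q'$ with density $k_0$ gives the same posterior as $Q$ with $k_1$. Hence $\bar r(u)=\int r(c)k_0(c\mid u)\,d\nu(c)$ satisfies $Q'\bar r=Q'm$. It is non-decreasing by Lemma 1(ii). Two applications of Lemma 1(i) give
$$I=\frac{Q'(\lambda\bar r)}{Q'\lambda}\le Q'\bar r=Q'm\le Qm.$$

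*Binary proxies.* Let $C\in\{0,1\}$, and put
$$h(u)=k_1(1\mid u),\qquad h_0(u)=k_0(1\mid u),\qquad \kappa=\frac{w(h-h_0)}{h(1-h)}.$$
The function $h$ is non-decreasing. If it is constant, then $I=Qm$, and (3) follows from Lemma 1(i). Assume it is not constant. Direct calculation gives
$$G=w(U)-\kappa(U)\{C-h(U)\},\qquad w(u)\phi_1(u,v)=w(u)-\kappa(u)\{h(v)-h(u)\}.$$
For each $u$ there is a $v$ with $h(v)\ne h(u)$, so Assumption 6 forces $\kappa(u)\ge0$. Applied to both orderings of a pair, it also gives
$$w(u)-w(v)\ge\max\{\kappa(u),\kappa(v)\}\,\{h(v)-h(u)\}\qquad(u\le v). \tag{7}$$

Since $h_0\le h$, we have $P(C=1\mid A=0)=Q(wh_0)\le Q(wh)\le Qh$. Together with $r(1)\ge r(0)$, this proves $I\le Qm$.

It remains to show that (6) is nonnegative. This quantity is a continuous function of finitely many integrals under $Q$. Approximating $Q$ by empirical measures and renormalizing $w$, we may assume that $Q$ has finite support. By linearity we may then take $m=1_H$, where $H$ is an upper set of the support, $L$ is its complement, and $q=Q(H)\in(0,1)$.

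Let $x_L,x_H$ be the mass functions of $C$ given $U\in L$ and $U\in H$. Put $x=(1-q)x_L+qx_H$ and
$$\Delta_c=E(G\mid C=c,L)-E(G\mid C=c,H).$$
Then (6) equals $q(1-q)\sum_cx_L(c)x_H(c)\Delta_c/x(c)$. Multiplying this sum by $x(0)x(1)$ gives
$$(1-q)\,x_L(0)x_L(1)\sum_cx_H(c)\Delta_c+q\,x_H(0)x_H(1)\sum_cx_L(c)\Delta_c. \tag{8}$$
We show that both sums in (8) are nonnegative.

The first equals $E\{\ell(h(U))-w(U)\mid H\}$, where
$$\ell(z)=zE(G\mid C=1,L)+(1-z)E(G\mid C=0,L)$$
is the regression line of $G$ on $C$ within $L$. With $\bar h=E(h\mid L)$,
$$\ell(z)=E(w\mid L)+(z-\bar h)\,\frac{\operatorname{cov}(w,h\mid L)-E\{\kappa h(1-h)\mid L\}}{\bar h(1-\bar h)}. \tag{9}$$
Fix $v\in H$ and put $z=h(v)\ge\bar h$. For $u\in L$, define
$$\tilde\kappa(u)=\max\{\kappa(u'):u'\in L,\ u'\ge u\}.$$
This function is non-increasing and at least $\kappa$. By (9), replacing $\kappa$ by $\tilde\kappa$ in $G$ can only lower $\ell(z)$.

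For $u\le u'$ in $L$, adding (7) for the pairs $(u,u')$ and $(u',v)$ gives $w(u)-w(v)\ge\kappa(u')\{z-h(u)\}$. Maximizing over $u'$ yields
$$w(u)-\tilde\kappa(u)\{c-h(u)\}\ge w(v)+\tilde\kappa(u)(z-c).$$
Therefore
$$\ell(z)\ge w(v)+z(1-z)\{E(\tilde\kappa\mid C=0,L)-E(\tilde\kappa\mid C=1,L)\}\ge w(v),$$
where the last step uses Lemma 1(ii). The first sum in (8) is thus nonnegative.

This argument did not use the sign of $w$. The reflection $(u,c,h,w)\mapsto(-u,1-c,1-h,-w)$, with $\kappa$ unchanged, preserves (7), sends $G$ to $-G$, and exchanges $L$ and $H$. It turns the first sum into the second, which is therefore also nonnegative. ∎

## B Proofs of results from Section 5

Under Assumption 4, if $T_0f=T_1f$ almost surely for every bounded $f$, then Bayes' rule gives $k_1=\rho k_0$. Here $\rho>0$ is the ratio of the two marginal densities of $C$.

### B.1 Proof of Proposition 1

Only necessity remains to be shown. Discard the values of $C$ that have probability zero in both arms. Fix a bounded $f$ and put $V_a=T_af$. Since $E_0\{f(U)\mid C\}=V_0$, Assumption 5(ii) gives $E_0(V_0\mid V_1)=V_1$. Likewise $E_1(V_1\mid V_0)=V_0$.

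Suppose $B=\{c:V_0(c)\ne V_1(c)\}$ is nonempty. Let $v^*$ be the largest value that either function takes on $B$, and assume by symmetry that $V_1$ takes it. On $\{V_1=v^*\}$ we have $V_0\le v^*$, with strict inequality at the points of $B$. Those points have positive probability in arm $0$ by overlap. Thus $E_0(V_0\mid V_1=v^*)<v^*$, a contradiction. ∎

### B.2 Proof of Proposition 2

Take $a=0$ and suppose Assumption 5(ii) holds. We begin with the argument of Bahadur (1957). For bounded $\psi$, put $\tilde\psi=\psi(C)-E_0\{\psi(C)\mid\mathcal G_0\}$. For every bounded $f$,
$$E_0\{\tilde\psi f(U)\}=E_0(\tilde\psi\,T_0f)=0.$$
Hence $1+\epsilon\tilde\psi$ is a positive solution of (2) for small $\epsilon$, and so $\tilde\psi=0$. Thus $\mathcal G_0=\sigma(C)$ up to null sets, which are the same in both arms.

Assumption 5(ii) now gives $T_1f=T_0f$, so $k_1=\rho k_0$. Integrating over $c$ shows that $\rho$ solves (2), and hence $\rho=1$. The reverse implication is immediate.

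For the last assertion, (2) makes $\rho k_a$ a conditional density after a $\pi$-null set is discarded. Multiplication by a positive function of $c$ preserves Assumption 3, the null sets of $C$, and the posterior. ∎

### B.3 Proof of Proposition 3

Put $\rho=f_0/f_1$. By symmetry of the densities,
$$\phi_1(u,u+s)=(\rho*f_1)(s),\qquad \phi_0(u,u+s)=(\rho^{-1}*f_0)(s),$$
and both are even functions of $s$ that equal one at zero. Suppose both are at most one everywhere. Integrate the first against $f_0$ and the second against $f_1$. Tonelli's theorem gives
$$\int\{\rho(x)+\rho(x)^{-1}\}\,(f_0*f_1)(x)\,dx\le2.$$
Since $f_0*f_1$ is a positive density, this forces $\rho=1$ almost everywhere, a contradiction.

By evenness, either $\phi_1(u,v)>1$ for some $v>u$, or $\phi_0(u,v)>1$ for some $v<u$. For the corresponding arm $a$, Lemma 4 gives $J_q>q$ when $q$ is small. Take $m_a(U)=1\{U\ge\max(u,v)\}$ and $m_{1-a}$ constant. In the first case $\mu_1^{\rm adj}>\mu_1^{\rm unadj}$, and in the second $\mu_0^{\rm adj}<\mu_0^{\rm unadj}$. Either way $\tau^{\rm adj}>\tau^{\rm unadj}$. Finally, $\tau^{\rm unadj}\ge\tau$ by Lemma 1(i). ∎

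## C Detailed justification for the examples from Section 5

### C.1 Uniqueness in (2)

If $C$ is a function of $U$, then (2) reads $\rho(C)=1$. For an informative binary proxy or an invertible misclassification matrix, (2) is a linear system of full column rank. For an exponential family, it equates two Laplace transforms on a dense subset of an interval, and their uniqueness gives $\rho=1$. For Laplace noise with density $f$ and scale $b$, the convolution $\rho*f$ is continuous once it is finite at one point, so it equals one everywhere. Applying $1-b^2d^2/du^2$ in the sense of distributions gives $\rho=1$.

### C.2 Example 2

Let $\pi$ charge both values of $U$. (If $U$ is degenerate, (1) holds with equality.) Let $s_a(c)$ be the member of $\{c,c+1\}$ with the parity of $a$. Since $S_N$ has the parity of $N$, in arm $a$ we have
$$s_a(C)=S_N,\qquad s_{1-a}(C)=S_{N-1}.$$
Every sequence of $n$ tests is $\theta^{S_n}$ times as likely under $U=1$ as under $U=0$. Summing over sequences and over $N$ gives
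$$k_a(c\mid1)=\theta^{s_a(c)}k_a(c\mid0).$$
Each $s_a$ is non-decreasing, so Assumption 3 holds. Every integer $c$ has positive probability in both arms because $N$ is unbounded, so Assumption 4 holds.

The $\sigma$-field $\mathcal G_a$ is generated by $s_a(C)$. In arm $1-a$ this variable equals $S_{N-1}$, and the event $S_{N-1}=s$ has likelihood ratio $\theta^s$. That is the ratio used by $T_a$, so Assumption 5 holds. Finally, $|s_1(c)-s_0(c)|=1$ for every $c$.

### C.3 Example 4

With $b=b_1-b_0$, the Gaussian moment generating function gives
$$\phi_1(u,u+s)=\exp\left\{-\frac{bs}{\sigma_1^2}+\frac{(\sigma_0^2-\sigma_1^2)s^2}{2\sigma_1^4}\right\}.$$
Assumption 6 requires this to be at most one for $s>0$ and at least one for $s<0$. Letting $s\to\pm\infty$ gives $\sigma_0=\sigma_1$. The ratio $k_1/k_0$ then factorizes with $Z(u)=\exp(bu/\sigma_0^2)$. As in Appendix A.4, Assumption 6 then says that $Z$ is non-decreasing and $w_1Z$ is non-increasing. These are the two remaining conditions in the example, and Theorem 2 completes the proof.
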